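# The Price of Deleting Redundant Filter States in Output Feedback LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies the redundant components of the filtered input–output vector used in model-free output feedback linear quadratic regulation (LQR). For a controllable and observable continuous-time system with $n$ states, $m$ inputs and $p$ outputs, filters of order $\nu\ge n$ produce $\nu p-n$ such components, and a recent method deletes them. We determine what the deletion costs when the gain is learned exactly and then operated under white actuator and sensor noise.

For $n,p\ge2$ and one repeated filter pole, we compare the excess cost of the best deletion with that of the best unreduced gain. The worst-case ratio is exactly $\nu p-n+1$ for Laguerre filters. For the usual companion filters it is $2^\nu$, up to factors polynomial in $\nu$ and $p$.

We then prove a dichotomy for every fixed system, using companion filters of growing order with real poles in a fixed interval. Either some deletion has polynomially bounded cost, or every deletion has exponentially large cost and an exponentially small stability margin. A finite test on the even and odd parts of the channels decides which case occurs. In both cases, a weighted projection gives the same reduction in dimension with no increase in cost.

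## 1 Introduction

Reinforcement learning can solve the LQR problem without a model or state measurements. In the continuous-time approach of Rizvi and Lin [2], each input and output drives a stable companion filter, and the optimal control is learned as a linear function of the filter states.

These states are linearly dependent in general. Chen, Liu, Wang, Lin and Fu [1] proved that, with filters of order $n$, only $n(m+1)$ of the $n(m+p)$ components are independent. They retain an independent subset, found by column-pivoted QR decomposition, and delete the others. Rows of the data matrix are selected for a similar purpose in discrete time [3]. Other methods project the filtered vector [4], [5], or combine the outputs before filtering [6]. The purpose of all these reductions is to make the data equations solvable.

A reduction also chooses a controller. Noise-free data determine the gain only on a subspace, so an affine family of gains reproduces the optimal control. Its members have the same closed-loop poles, but they respond differently to noise and model errors. Deleting components restricts the choice to finitely many members of this family. It is natural to ask whether one of them is always good. To our knowledge, this question has not been studied.

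This article gives two answers.

1. **Worst case over systems.** Let $n,p\ge2$, and let the filters have order $\nu\ge n$ and one repeated pole. With Laguerre filters, the best deletion multiplies the excess noise cost by at most one plus the number of deleted components, and this constant is sharp. With companion filters, the worst-case factor is at least $(p-1)\binom{\nu-1}{\lfloor(\nu-1)/2\rfloor}$, which is tight up to a factor $2\nu$ (Theorem 3.2).
2. **Each fixed system.** For companion filters of growing order with real poles in a fixed interval, we characterize the systems for which every deletion is exponentially bad (Theorem 3.7). For a scalar system $b/a$, this happens exactly when each of $a(s)$, $b(s)$ and $a(-s)b(s)\pm a(s)b(-s)$ vanishes somewhere in the open right half-plane. Exponential loss also occurs in the setting $\nu=n$ of [1], for a family of systems with two inputs and two outputs.

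The lower bounds hold in exact arithmetic and for every selection rule, including pivoted QR. The upper bounds assert that a good selection exists. They do not assert that pivoted QR finds it.

Several ingredients are known. Observer-based controllers can have small margins [7], although here the loss is measured against other controllers that use the same filters. The numerical advantages of orthonormal filters are familiar in identification [8]. Our upper bounds use the greedy subset selection of de Hoog and Mattheij [9] and Avron and Boutsidis [10]. Our estimate for sparse polynomials builds on Lorentz's incomplete polynomials [11] and on comparison arguments for Descartes systems [12]. The step that leads to the dichotomy is to split each channel into even and odd powers of $s$. A selection can nearly fill at most $2m$ of these classes, and the other classes have exponentially little effect in the right half-plane.

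Section 2 describes the family of gains and the performance measures. Section 3 proves the two main theorems. Section 4 gives a reduction without loss, Section 5 contains examples, and Section 6 concludes. Three polynomial lemmas are proved in the appendices.

*Notation:* $\mathbb C_+$ is the open right half-plane, $\tilde f(s)=f(-s)$, and $\theta=(1-s)/(1+s)$. The operator $\operatorname{col}$ stacks its arguments, and $|\cdot|$ is the Euclidean or induced norm. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual ones on the imaginary axis, the former with measure $d\omega/2\pi$ and the Frobenius norm.

## 2 Preliminaries

Consider the system
$$
\dot x=Ax+B(u+w),\qquad y=Cx+v, \tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The signal $\operatorname{col}(w,v)$ is white noise with diagonal intensity $W=\operatorname{diag}(W_u,W_y)>0$. The noise acts when the controller is operated. We assume that the gain itself has been learned without error.

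**Assumption 2.1.** The realization $(A,B,C)$ is minimal.

This assumption is in force throughout. For weights $Q_y>0$ and $R>0$, let $P^*$ be the stabilizing Riccati solution with state weight $C^\top Q_yC$, and let $K^*=-R^{-1}B^\top P^*$. Define
$$
a=\det(sI-A),\quad G=C(sI-A)^{-1}B,\quad \Gamma=\operatorname{col}(I_m,G),\quad H=K^*(sI-A)^{-1}B .
$$
Note that $H\ne0$. We use the return difference identity [13]
$$
(I-\tilde H)^\top R\,(I-H)=R+\tilde G^\top Q_yG. \tag{2}
$$

### 2.1 Exact Gains and Selections

Let $\Lambda$ be a monic Hurwitz polynomial of degree $\nu\ge n$, and put $d=\nu-1$. Let $\phi_0,\dots,\phi_d$ be a basis of the real polynomials of degree at most $d$. The filtered vector $z$ has components
$$
z_{jk}=\frac{\phi_k(s)}{\Lambda(s)}\,\xi_j,\qquad \xi=\operatorname{col}(u,y),\qquad 1\le j\le m+p,\quad 0\le k\le d .
$$
The *companion* filters of [1], [2] have $\phi_k=s^k$. For $\Lambda=(s+\kappa)^\nu$, the *Laguerre* filters have $\phi_k=\sqrt{2\kappa}\,(\kappa-s)^k(\kappa+s)^{d-k}$, and the functions $\phi_k/\Lambda$ are then orthonormal.

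A gain $K$ with columns $K_{jk}\in\mathbb R^m$ defines the controller $u=Kz=(N/\Lambda)\xi$. Here the $j$th column of $N=[N_u\ N_y]$ is $\sum_kK_{jk}\phi_k$. We call $K$ and $N$ *exact* if $Kz=K^*x$ on every noise-free trajectory from rest, that is, if
$$
N\Gamma=\Lambda H. \tag{3}
$$

Let $\Gamma_j$ be the $j$th row of $\Gamma$, and let $\mathcal S$ be the real span of the rows $\phi_k\Gamma_j$. The strictly proper part of $s^kG$ is $CA^k(sI-A)^{-1}B$. Observability therefore gives
$$
\mathcal S=\{q(s)+c\,(sI-A)^{-1}B:\ q\in\mathbb R^{1\times m}[s],\ \deg q\le d,\ c\in\mathbb R^{1\times n}\}.
$$
By controllability, $\dim\mathcal S=\nu m+n$. For $\nu=n$, this is the dimension theorem of [1]. The rows of $\Lambda H$ belong to $\mathcal S$.

A *selection* is a set $\mathcal I$ of indices $(j,k)$ whose rows $\phi_k\Gamma_j$ form a basis of $\mathcal S$. It deletes
$$
\delta=\nu p-n
$$
components and supports a unique exact gain $K_{\mathcal I}$. This is the gain that the reduced algorithms of [1] aim to learn.

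### 2.2 Excess Cost and Stability Margin

Let $\Phi$ be the closed-loop transfer matrix from $\operatorname{col}(w,v)$ to $\operatorname{col}(u+w,Cx)$. Define
$$
\mathcal E(K)=\|R^{1/2}(N/\Lambda)W^{1/2}\|_2^2,\qquad \mathcal M(K)=1/\|\Phi\|_\infty .
$$
The number $\mathcal M(K)$ is the stability margin in the gap metric [14].

**Lemma 2.2.** Every exact gain is internally stabilizing, and
$$
\lim_{t\to\infty}\mathbb E\,[x^\top C^\top Q_yCx+u^\top Ru]=\operatorname{tr}(P^*BW_uB^\top)+\mathcal E(K).
$$
Moreover, $\mathcal M(K)(1+\|N/\Lambda\|_\infty)$ lies between two positive constants that depend only on $Q_y$ and $R$.

*Proof.* By (3), the closed-loop characteristic polynomial is
$$
a\Lambda^{m+p}\det(I-H)=\Lambda^{m+p}\det(sI-A-BK^*),
$$
which is Hurwitz. Since $\xi=\Gamma(u+w)+\operatorname{col}(-w,v)$, we have
$$
u-K^*x=(N/\Lambda)\operatorname{col}(-w,v)
$$
up to a transient. Completing the square with the Riccati equation gives the cost formula.

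The same relation gives
$$
\Phi=\Gamma(I-H)^{-1}\,[\,I-N_u/\Lambda\quad N_y/\Lambda\,].
$$
By (2), the singular values of $\Gamma(I-H)^{-1}$ on the imaginary axis lie between positive constants determined by the weights. The $\infty$-norm of the last factor is at least one and differs from $\|N/\Lambda\|_\infty$ by at most one. ∎

Thus $\mathcal E(K)$ is the cost in excess of optimal state feedback. Its minimum over all exact gains is denoted by $\mathcal E^\circ$ and is positive.

### 2.3 Subset Selection

The next lemma is a form of the greedy removal bound in [9], [10]. We include its short proof.

**Lemma 2.3.** Let $g_1,\dots,g_{r+e}$ span a real vector space of dimension $r$. Let $\sigma_i>0$ and $K_i\in\mathbb R^m$. There are $K_i'\in\mathbb R^m$, supported on the indices of a basis, such that
$$
\sum K_i'\otimes g_i=\sum K_i\otimes g_i,\qquad \sum\sigma_i|K_i'|^2\le(e+1)\sum\sigma_i|K_i|^2 .
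$$

*Proof.* Rescale so that $\sigma_i=1$, and suppose $e\ge1$. Let $\Pi$ be the orthogonal projector onto the $e$-dimensional space of linear relations among the $g_i$. Replacing $K$ by $K(I-\Pi)$, we may assume $K\Pi=0$.

If $\Pi_{ii}>0$, the vectors other than $g_i$ still span. Subtracting $K_i\Pi_{i,\cdot}/\Pi_{ii}$ from $K$ clears column $i$, preserves the sum, and increases $\|K\|_F^2$ by $|K_i|^2/\Pi_{ii}$. Averaging with weights $\Pi_{ii}/e$ shows that some increase is at most $\|K\|_F^2/e$. Repeat the step and use $\prod_{j=1}^e(1+1/j)=e+1$. ∎

## 3 The Price of Component Selection

### 3.1 Problem Formulation

All selections give the same noise-free response from rest. By Lemma 2.2, they are distinguished by the size of $N/\Lambda$.

*Problem 3.1 (Price of Selection):* Determine how large the ratio $\min_{\mathcal I}\mathcal E(K_{\mathcal I})/\mathcal E^\circ$ can be, and characterize the systems for which it grows exponentially with the filter order.

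### 3.2 The Worst Case over Systems

Fix $n,m,p$ and the filters. Let $\rho$ be the supremum of this ratio over all minimal systems, all weights $Q_y,R>0$, and all diagonal $W>0$. No rank conditions are imposed on $B$ or $C$.

**Theorem 3.2.** Let $\nu\ge n\ge2$, $p\ge2$ and $\Lambda=(s+\kappa)^\nu$. Put $\beta=\binom{d}{\lfloor d/2\rfloor}$. For Laguerre filters,
$$
\rho=\delta+1 .
$$
For companion filters,
$$
(p-1)\beta\le\rho\le(\delta+1)\beta .
$$

*Proof.* A change of time scale reduces the proof to $\kappa=1$.

**Step 1: Upper bounds.** For Laguerre filters, $\mathcal E(K)=\sum W_{jj}|R^{1/2}K_{jk}|^2$. Lemma 2.3, applied to a minimizing gain, gives $\rho\le\delta+1$.

For companion filters, use the Bombieri norm $[f]^2=\sum f_k^2/\binom dk$. It is invariant under orthogonal changes of variables in the binary form $\sum f_ks^kt^{d-k}$ [15]. Hence the polynomials $\ell_k=(1-s)^k(1+s)^{d-k}$ are orthogonal for this norm, with $[\ell_k]^2=2^d/\binom dk$. The functions $\ell_k/\Lambda$ are also orthogonal, with $\|\ell_k/\Lambda\|_2^2=1/2$. Therefore
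$$
2^{-\nu}[f]^2\le\|f/\Lambda\|_2^2\le\beta\,2^{-\nu}[f]^2 .
$$
Lemma 2.3 with weights $W_{jj}/\binom dk$ now gives $\rho\le(\delta+1)\beta$.

For the lower bounds it suffices to treat $m=1$. Indeed, if we append zero columns to $B$ and take $R=I$, the new components belong to every selection and carry zero gain. We use $R=1$ and $W=\operatorname{diag}(\eta,I_p)$, and let $\eta\downarrow0$.

**Step 2: Lower bound for Laguerre filters.** Take
$$
G=\operatorname{col}(\theta^{n-1}/s,\ 1/s,\ \dots,\ 1/s),\qquad Q_y=I .
$$
By (2), the optimal closed-loop polynomial is $(s+\sqrt p)(s+1)^{n-1}$, so $H=-\sqrt p/s$.

Multiply all the functions $\phi_k\Gamma_j/\Lambda$ by $\sqrt2\,s$. An input component becomes $\theta^l(1-\theta)$, and an output component becomes $\theta^l(1+\theta)$. We call $l$ the level of the component. It equals $k+n-1$ for the first output and $k$ for every other channel. After a common rescaling of the gains, (3) becomes
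$$
(1-\theta)\sum_l u_l\theta^l+(1+\theta)\sum_l y_l\theta^l=2. \tag{4}
$$
Here $u_l$ is the gain on the input component of level $l$, and $y_l$ is the sum of the gains on the output components of that level.

Exactly $\delta+1$ output components have level at most $d$. Give each the gain $1/(\delta+1)$, and give the other output components zero gain. Then $\sum y_l=1$, so (4) can be solved for $u_0,\dots,u_d$. Thus $\mathcal E^\circ\le1/(\delta+1)+O(\eta)$.

Now consider a selection, and let $l_0$ be the first level with no selected component. The selected components of lower level are independent polynomials in $\theta$ of degree at most $l_0$. There are at most $l_0+1$ of them. So each level below $l_0$ has one selected component, except for at most one level with two.

Put $f_l=u_l+y_l$. Then $f_{l_0}=0$, and (4) gives $f_0=2$ and $f_{l+1}=u_l-y_l$. If $u_l=0$ or $y_l=0$, then $|f_{l+1}|=|f_l|$. The exceptional level $l$ must therefore exist and contain one input component and one output component. At this level $|f_l|=2$ and $f_{l+1}=0$, so $|y_l|=1$. Hence $\mathcal E(K_{\mathcal I})\ge1$, and $\rho\ge\delta+1$.

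**Step 3: Lower bound for companion filters.** For $\mu>1$, take
$$
G=\operatorname{col}\Big(\frac1{(s+1)^{n-1}},\ \frac1{s+\mu},\ \dots,\ \frac1{s+\mu}\Big),\qquad Q_y=\operatorname{diag}(\eta,I_{p-1}).
$$
Since $A$ is Hurwitz, the stabilizing Riccati solution is continuous at $\eta=0$. Thus $H$ tends to a nonzero multiple of $1/(s+\mu)$.

Each $K_{\mathcal I}$ depends linearly on $H$. Also, an exact gain for the limit can be made exact for $\eta>0$ by a correction that tends to zero. It therefore suffices to bound the ratio in the limiting problem. After rescaling, that problem is
$$
N_u+\frac{N_1}{(s+1)^{n-1}}+\frac{N_2+\dots+N_p}{s+\mu}=\frac{(s+1)^\nu}{s+\mu},\qquad \mathcal E=\sum_{j=1}^p\|N_j/\Lambda\|_2^2, \tag{5}
$$
where $N_1,\dots,N_p$ are the entries of $N_y$.

Let $\epsilon=(1-\mu)^\nu$. Choose $N_1=0$ and
$$
N_j=\frac{\epsilon(1-s)^d}{(p-1)(1+\mu)^d},\qquad j\ge2 .
$$
This matches the residue at $-\mu$, so it is feasible. Its cost is $\epsilon^2/[2(p-1)(1+\mu)^{2d}]$.

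Every selection contains at least $n-1$ components of the first output, because it must span the principal parts at $-1$. Suppose it also contains all input components. Then it has exactly one further component, with some power $s^k$, whose gain has modulus $|\epsilon|/\mu^k$. The beta integral gives
$$
\|s^k/\Lambda\|_2^2=\frac{(2k)!\,(2d-2k)!}{2\cdot4^d\,k!\,(d-k)!\,d!}\ge\frac{\beta}{2\cdot4^d}.
$$
For the inequality, the left side is symmetric and log-convex in $k$, so it is smallest at $k=\lfloor d/2\rfloor$. At that point we use $(2k)!(2d-2k)!\ge d!^2$. The ratio for such a selection is thus at least
$$
(p-1)\beta\Big(\frac{1+\mu}{2\mu}\Big)^{2d},
$$
which tends to $(p-1)\beta$ as $\mu\downarrow1$.

The costs of selections that omit an input component stay away from zero as $\mu\downarrow1$. Otherwise $N_1,\dots,N_p\to0$ along a sequence, and (5) gives $N_u\to(s+1)^d$, which has no zero coefficient. Since $\epsilon\to0$, their ratios tend to infinity. ∎

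### 3.3 A Dichotomy for Each System

In Step 3, the ratio is large while both costs are small. We now fix the system, the weights and $W$, and study the cost itself as the filter order grows. This is the situation when only a loose bound on the order is known. It also arises when the system is one block of a larger system.

**Assumption 3.3.** The filters are companion filters with $\Lambda=\prod_{i=1}^\nu(s+\kappa_i)$. The $\kappa_i$ may depend on $\nu$, but they lie in a fixed interval $[\underline\kappa,\overline\kappa]\subset(0,\infty)$.

Under this assumption, constants in $O(\cdot)$ and constants denoted by $\gamma>0$ are independent of $\nu$, of the $\kappa_i$ and of the selection. For a polynomial or polynomial matrix $f$ of degree at most $d$, put
$$
L(s)=\prod_{i=1}^d(s+\kappa_i),\qquad \lambda(\omega)=|L(\mathrm i\omega)|,\qquad \|f\|_*=\sup_{\omega\in\mathbb R}\frac{|f(\mathrm i\omega)|}{\lambda(\omega)} .
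$$
The next three lemmas hold under Assumption 3.3 for all sufficiently large $\nu$. They are proved in Appendices A–C.

**Lemma 3.4.** Let $g$ be a fixed nonzero rational function, and let $q\in\{2,\infty\}$. For $\deg f\le d$,
$$
\|f/\Lambda\|_q=O(\|f\|_*),\qquad \|f\|_*\le\nu^{O(1)}\|gf/\Lambda\|_q .
$$

**Lemma 3.5.** Fix $\alpha<1/2$ and a compact set $\Omega\subset\mathbb C_+$. Let $f$ be a real even or odd polynomial of degree at most $d$, with at most $\alpha\nu$ nonzero coefficients. Then $|f/\Lambda|\le e^{-\gamma\nu}\|f\|_*$ on $\Omega$.

**Lemma 3.6.** Fix a finite set $\mathcal Z\subset\mathbb C$ and an integer $l\ge1$. At each $s_0\in\mathcal Z$, prescribe the first $l$ Taylor coefficients, with moduli at most $\lambda(|s_0|)$. Prescribe also the coefficients of $s^d,\dots,s^{d-l+1}$, with moduli at most one. Some complex polynomial $f=\sum_{k\le d}f_ks^k$ has these data and satisfies
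$$
\sum_k|f_k|\,\|s^k\|_*\le\nu^{O(1)} .
$$

Divide the components $z_{jk}$ into $2(m+p)$ *classes* according to the channel $j$ and the parity of $k$. Write $N=N_{\rm e}+N_{\rm o}$ for the even and odd parts, and set $X=[N_{\rm e}\ N_{\rm o}]$. The columns of $X$ are indexed by the classes. Equation (3) and its reflection under $s\mapsto-s$ read
$$
X\mathcal G=[\,\Lambda H\quad\tilde\Lambda\tilde H\,],\qquad \mathcal G=\begin{bmatrix}\Gamma&\tilde\Gamma\\ \Gamma&-\tilde\Gamma\end{bmatrix}. \tag{6}
$$

A *pattern* is a set $J$ of $2m$ classes whose rows form a matrix $\mathcal G_J$ with $\det\mathcal G_J\not\equiv0$. The input classes always form a pattern. For each pattern, define
$$
Y_J=[\,H\quad0\,]\,\mathcal G_J^{-1}.
$$
These finitely many rational matrices do not depend on the filters.

**Theorem 3.7.** Under Assumptions 2.1 and 3.3, the following statements hold for all sufficiently large $\nu$.

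1. Some exact gain has $\mathcal E(K)=O(1)$ and $1/\mathcal M(K)=O(1)$.
2. If some $Y_J$ has no pole in $\mathbb C_+$, then some selection has $\mathcal E(K_{\mathcal I})\le\nu^{O(1)}$ and $\mathcal M(K_{\mathcal I})\ge\nu^{-O(1)}$.
3. If every $Y_J$ has a pole in $\mathbb C_+$, then every selection has $\mathcal E(K_{\mathcal I})\ge e^{\gamma\nu}$ and $\mathcal M(K_{\mathcal I})\le e^{-\gamma\nu}$.

*Proof.* By Lemmas 2.2 and 3.4, statements 2 and 3 reduce to bounds on $\|N\|_*$. For a pattern $J$, equation (6) is equivalent to
$$
X_J=\Lambda Y_J+\tilde\Lambda Y_J'-X_{J^c}T_J, \tag{7}
$$
where $Y_J'=[\,0\ \ \tilde H\,]\mathcal G_J^{-1}$ and $T_J=\mathcal G_{J^c}\mathcal G_J^{-1}$.

**Step 1: A bounded exact gain.** Let $\Lambda_0$ be the product of the first $n$ factors of $\Lambda$. Use a fixed selection for order $n$ to solve $N_0\Gamma=\Lambda_0H$. The coefficients of $N_0$ depend linearly on those of $\Lambda_0$, so they are bounded. The numerator
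$$
\bar N=N_0\Lambda/\Lambda_0
$$
is exact, and $\bar N/\Lambda=N_0/\Lambda_0$. This proves statement 1.

**Step 2: Every selection is sparse outside some pattern.** Fix a selection, and let $t_c$ be the number of its components in class $c$. Let $\mathcal T$ be a set of classes whose rows of $\mathcal G$ have rank $r$ over $\mathbb R(s)$. We claim that
$$
2\sum_{c\in\mathcal T}t_c\le r(\nu+2n+1). \tag{8}
$$

A selected component $(j,k)$ of class $c$ gives the row $s^k\mathcal G_c=[f\ \ \tilde f]$, where $f=s^k\Gamma_j$. These rows are independent over $\mathbb R$. The involution $[f\ \ g]\mapsto[\tilde g\ \ \tilde f]$ fixes them and negates their multiples by $s$. The rows and their multiples by $s$ are therefore jointly independent.

Restriction to $r$ suitable columns is injective on the row space of $\mathcal G_{\mathcal T}$. After multiplication by $a\tilde a$, the restricted rows are polynomial of degree at most $\nu+2n$. Counting dimensions proves (8).

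Choose a pattern $J$ that maximizes $\sum_{c\in J}t_c$. For $c\notin J$, expand $\mathcal G_c$ in the rows of $\mathcal G_J$, and let $r\le2m$ be the number of rows that occur. Any of these rows can be exchanged for $c$, so its class has at least $t_c$ selected components. Applying (8) to these $r$ classes together with $c$ gives
$$
t_c\le\frac{m}{2m+1}(\nu+2n+1),\qquad c\notin J. \tag{9}
$$

**Step 3: The exponential lower bound.** Suppose that $Y_J$, for the pattern of Step 2, has a pole $s_0\in\mathbb C_+$ of order $l$. Let $\Omega\subset\mathbb C_+$ be a small circle around $s_0$ that meets or encloses no other pole of $Y_J$, $Y_J'$ or $T_J$. Multiply (7) by $(s-s_0)^{l-1}/\Lambda$ and integrate over $\Omega$. Since $X_J/\Lambda$ is analytic in $\mathbb C_+$,
$$
\oint(s-s_0)^{l-1}Y_J\,ds=\oint(s-s_0)^{l-1}\Big(\frac{X_{J^c}}{\Lambda}T_J-\frac{\tilde\Lambda}{\Lambda}Y_J'\Big)ds .
$$

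The left side is a fixed nonzero matrix. On $\Omega$ we have $|\tilde\Lambda/\Lambda|\le e^{-\gamma\nu}$. Because $m/(2m+1)<1/2$, the bound (9) allows us to apply Lemma 3.5 to every entry of $X_{J^c}$. Each entry has $*$-norm at most $\|N\|_*$. The right side is thus $O(e^{-\gamma\nu}(1+\|N\|_*))$.

It follows that $\|N\|_*$ is exponentially large. The constants are uniform because there are finitely many patterns. This proves statement 3.

**Step 4: An exact gain that is small outside a pattern.** Now suppose that $Y_J$ has no pole in $\mathbb C_+$. With $\bar N$ from Step 1 and $D=\operatorname{diag}(I_{m+p},-I_{m+p})$, put
$$
X^+=\tfrac12[\,\bar N\ \ \bar N\,],\qquad X^-(s)=X^+(-s)D,\qquad X^0=X^++X^- .
$$
Then $X^0$ solves (6), and $X^-\mathcal G=[\,0\ \ \tilde\Lambda\tilde H\,]$. A matrix $X$ has the required parities exactly when $X=\tilde XD$.

Let $\mathcal Z$ consist of the finite poles of $T_J$ and their negatives. Let $l$ exceed all pole orders of $T_J$, including the order at infinity. We require the coefficients of $s^d,\dots,s^{d-l+1}$ in $X_{J^c}$ to equal those in $X^0_{J^c}$. At each $s_0\in\mathcal Z$, we also require
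$$
X_{J^c}\equiv\begin{cases}X^+_{J^c},&\operatorname{Re}s_0<0,\\ X^0_{J^c},&\operatorname{Re}s_0=0,\\ X^-_{J^c},&\operatorname{Re}s_0>0,\end{cases}\pmod{(s-s_0)^l}. \tag{10}
$$

If $\operatorname{Re}s_0\le0$, then $|s_0+\kappa_i|^2\le|s_0|^2+\kappa_i^2$. Hence $|\bar N(s)|=O(\lambda(|s_0|))$ for $|s-s_0|\le1/\nu$. The same bound holds for $\bar N(-s)$ when $\operatorname{Re}s_0\ge0$. By Cauchy's estimates, the Taylor coefficients in (10) are at most $\nu^{O(1)}\lambda(|s_0|)$. The prescribed leading coefficients are at most $\nu^{O(1)}$.

Lemma 3.6 therefore gives a matrix $X_{J^c}$ with these data, each of whose entries $f$ satisfies
$$
\sum_k|f_k|\,\|s^k\|_*\le\nu^{O(1)}. \tag{11}
$$
The data are invariant under complex conjugation and under $X\mapsto\tilde XD$. Averaging over these symmetries makes $X_{J^c}$ real, gives it the required parities, and preserves (11).

Define $X_J$ by (7). The matrix $D\mathcal G$ equals $\tilde{\mathcal G}$ with its two block columns exchanged, so $\tilde XD$ also solves (6). It agrees with $X$ outside $J$, and therefore equals $X$. Moreover,
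$$
\begin{aligned}
X_J&=X^0_J-(X_{J^c}-X^0_{J^c})T_J\\
&=\Lambda Y_J+X^-_J-(X_{J^c}-X^-_{J^c})T_J .
\end{aligned}
$$
The first expression shows that $X_J$ has no pole on the imaginary axis and grows at most like $s^d$. The second shows that it has no pole in $\mathbb C_+$. By parity, it has none in the left half-plane. Thus $X$ is a polynomial matrix of degree at most $d$ and represents an exact gain.

**Step 5: Passing to a selection.** The components in the classes of $J$ are independent, since a relation among them would give $X_J\mathcal G_J=0$. Let $\mathcal S_J$ be their span.

Apply Lemma 2.3 in $\mathcal S/\mathcal S_J$ to the remaining components, with weights $\|s^k\|_*^2$ and the gains from Step 4. The resulting basis, together with all components in the classes of $J$, is a selection. By (11) and the Cauchy–Schwarz inequality, its exact gain has $\|X_{J^c}\|_*\le\nu^{O(1)}$.

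Choose a fixed nonzero rational function $g$ for which $gY_J$, $gY_J'$ and $gT_J$ are bounded on the imaginary axis. Since $|\tilde\Lambda/\Lambda|=1$ there, (7) gives $\|gX_J/\Lambda\|_\infty\le\nu^{O(1)}$. Lemma 3.4 yields $\|X_J\|_*\le\nu^{O(1)}$, which proves statement 2. ∎

**Remark 3.8.** The input pattern has $Y_J=\frac12[H\ \ H]$. Hence statement 2 applies whenever $A$ has no eigenvalue in $\mathbb C_+$.

For scalar systems, the test does not involve the weights.

**Corollary 3.9.** Let $m=p=1$ and $G=b/a$. Under Assumption 3.3, the exponential case of Theorem 3.7 occurs if and only if each of the polynomials
$$
a,\qquad b,\qquad \tilde ab+a\tilde b,\qquad \tilde ab-a\tilde b
$$
vanishes somewhere in $\mathbb C_+$. The zero polynomial is counted as vanishing.

*Proof.* Write $H=h/a$, where $h=a-a_c$ and $a_c=\det(sI-A-BK^*)$. By (2), $|a/a_c|\le1$ on the imaginary axis. This function is not constant, so $|a/a_c|<1$ in $\mathbb C_+$. Hence $h$ has no zero there.

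The two input classes give $Y_J=\frac h{2a}[1\ \ 1]$, and the two output classes give $Y_J=\frac h{2b}[1\ \ 1]$. For one input class and one output class, put $\sigma=1$ if their parities agree and $\sigma=-1$ otherwise. They form a pattern exactly when $\tilde ab-\sigma a\tilde b\not\equiv0$, and then
$$
Y_J=\frac{h}{\tilde ab-\sigma a\tilde b}\,[\,-\sigma\tilde b\quad\tilde a\,].
$$
Since $\tilde a$ and $\tilde b$ are coprime, no zero of a denominator in $\mathbb C_+$ is cancelled in both entries. ∎

## 4 Reduction Without Loss

The losses above come from retaining individual components. A linear map to the same dimension avoids them.

Let $\Sigma=W\otimes\Sigma_0$, where $\Sigma_0$ is the Gram matrix of the functions $\phi_k/\Lambda$. Then $\mathcal E(K)=\operatorname{tr}(RK\Sigma K^\top)$. Let the $\nu m+n$ columns of $V$ be a basis of the span of the noise-free vectors $z(t)$ reachable from rest. The following is the Gauss–Markov theorem in this setting.

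**Proposition 4.1.** For any exact gain $K$, the gain
$$
K^\circ=KV(V^\top\Sigma^{-1}V)^{-1}V^\top\Sigma^{-1}
$$
is exact and attains $\mathcal E^\circ$. It is the only exact gain that depends on $z$ through $z_r=V^\top\Sigma^{-1}z$.

*Proof.* The exact gains are the matrices $K+\Delta$ with $\Delta V=0$. We have $K^\circ V=KV$, and $K^\circ\Sigma\Delta^\top=0$ for every such $\Delta$. This proves exactness and optimality. Uniqueness follows because $V^\top\Sigma^{-1}V$ is invertible. ∎

The matrix $V$ is obtained from sufficiently rich noise-free data. The matrix $\Sigma$ requires only the filters and the relative noise levels. One may therefore use this $z_r$ in the reduced equations of [1], with the same number of unknowns, or apply the formula after learning.

## 5 Examples

Table 1 evaluates Theorem 3.2 for two outputs and $\nu=n$.

**Table 1.** Worst-case price of the best selection.

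| $n$ | Laguerre, exact | Companion, lower bound | Companion, upper bound |
|---|---|---|---|
| 4 | 5 | 3 | 15 |
| 8 | 9 | 35 | 315 |
| 12 | 13 | 462 | 6006 |
| 16 | 17 | 6435 | 109395 |

By Corollary 3.9, every scalar system with nonzero real poles $\pm\mu$ and a zero in $\mathbb C_+$ is in the exponential case. This includes the frictionless inverted pendulum on a cart with the cart position measured. A smaller example is
$$
G_0=\frac{s-1}{s^2-4}.
$$
Its four test polynomials are $s^2-4$, $s-1$, $-2(s^2-4)$ and $2s(s^2-4)$. Their zeros in $\mathbb C_+$ persist under small changes of the coefficients. The exponential case therefore contains an open set of second-order systems.

Finally, consider the setting $\nu=n$ of [1]. For $n\ge3$, take
$$
G=\operatorname{diag}\Big(G_0,\ \frac{\theta^{n-3}}{s+1}\Big),\qquad \Lambda=(s+1)^n,\qquad Q_y=R=I_2,\qquad W=I_4 .
$$
This system has order $n$. By (2), its second block has $H=(1-\sqrt2)/(s+1)$, which can be read from the input filters alone. Together with Step 1 for the first block, this gives an exact gain whose cost and margin do not depend on $n$.

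The two blocks occupy different columns of $\Gamma$. Every selection is thus a union of selections for the blocks, and its gain is block diagonal. Applying Theorem 3.7 to $G_0$ shows that, for large $n$, every selection from the companion filters has cost at least $e^{\gamma n}$ and margin at most $e^{-\gamma n}$.

## 6 Conclusion

This article quantified the effect of deleting redundant filtered components on the resulting controller. For one repeated pole and $n,p\ge2$, the worst-case price is exactly linear in the number of deleted components for Laguerre filters, and exponential in the filter order for companion filters. For companion filters with real poles in a fixed interval, a finite parity test identifies the systems for which no selection avoids exponential loss. The sharp exponent for a given system and the effect of noise during learning are not determined here.

## Appendix A: Proof of Lemma 3.4

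The first bound follows from $f/\Lambda=(f/L)/(s+\kappa_\nu)$.

For the second, it suffices to treat scalar $f$. As a function of $\theta$, the quotient $F=f/L$ has the form $P(\theta)/\prod_{i\le d}(1-\alpha_i\theta)$, where $\deg P\le d$ and $\alpha_i=(1-\kappa_i)/(1+\kappa_i)$. Bernstein's inequality for rational functions [12, Sec. 7.1] gives
$$
\max_{|\theta|=1}|F'|\le\sum_i\frac{1+|\alpha_i|}{1-|\alpha_i|}\,\max_{|\theta|=1}|F|=O(\nu)\|f\|_* .
$$
Hence $|F|\ge\|f\|_*/2$ on an arc of length $\gamma/\nu$.

Remove neighborhoods of the finitely many points that correspond to zeros of $g$ and to $s=\infty$. Their radii can be fixed multiples of $1/\nu$, small enough that half of the arc remains. On the remainder, $|g/(s+\kappa_\nu)|\ge\nu^{-O(1)}$. Since $|d\omega|\ge|d\theta|/2$, the bound follows for both values of $q$. ∎

## Appendix B: Proof of Lemma 3.5

It suffices to bound $f/L$ on $\Omega$.

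**Step 1: Polynomials with imaginary zeros.** Suppose that $f$ is a multiple of
$$
s^e\prod_{j=1}^k(s^2+\omega_j^2),\qquad \omega_j>0,\quad k\le\alpha\nu,\quad e+2k\le d, \tag{12}
$$
and that $\|f\|_*=1$. Then $F=f/L$ has no zeros in $\mathbb C_+$, and $|F|\le1$ there.

The orders of vanishing of $F$ at zero and at infinity add up to $d-2k$. For large $\nu$, one of them is at least $(1-2\alpha)\nu/3$. The substitution $s\mapsto1/s$ exchanges the two points and replaces $\kappa_i$ by $1/\kappa_i$. We may thus assume $e\ge(1-2\alpha)\nu/3$.

Since $|f(-s)|=|f(s)|$, we have $|f|\le(1+\overline\kappa)^d$ on the whole circle $|s|=1$. The Schwarz lemma gives
$$
|F(\sigma)|\le\sigma^e\big((1+\overline\kappa)/\underline\kappa\big)^d,\qquad 0<\sigma<1 .
$$
This is at most $e^{-\nu}$ for a small fixed $\sigma$. Harnack's inequality for the nonnegative harmonic function $-\log|F|$ now gives $|F|\le e^{-\gamma\nu}$ on $\Omega$.

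**Step 2: Arbitrary exponents.** Let $e_0<\dots<e_k$ be the exponents in $f$. They have one parity. Choose $\omega_0,\dots,\omega_k>0$ for which $|\det[\omega_j^{e_i}/\lambda(\omega_j)]|$ is at least half of its supremum. This supremum is finite and positive.

Let $f_j$ be a polynomial in the span of the $s^{e_i}$ that vanishes at $\mathrm i\omega_{j'}$ for $j'\ne j$ and has modulus $\lambda(\omega_j)$ at $\mathrm i\omega_j$. By Cramer's rule and parity, $\|f_j\|_*\le2$. Interpolation gives $f=\sum_jc_jf_j$ with $|c_j|\le\|f\|_*$.

The function $f_j(\mathrm i\omega)$ is a multiple of $\omega^{e_0}$ times a generalized Vandermonde determinant in $\omega^2$ and the $\omega_{j'}^2$. Such a determinant is the ordinary Vandermonde determinant times a Schur polynomial, and Schur polynomials have nonnegative coefficients [16, Ch. I]. Therefore
$$
f_j(\mathrm i\omega)=\text{const}\cdot\omega^{e_0}S(\omega^2)\prod_{j'\ne j}(\omega^2-\omega_{j'}^2),
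$$
where $S$ has nonnegative coefficients.

Expanding $S$ writes $f_j$ as a sum of at most $\nu$ multiples of polynomials of the form (12). Each summand is bounded in modulus by $|f_j|$ on the imaginary axis. Step 1 gives $|f/L|\le2\nu^2e^{-\gamma\nu}\|f\|_*$ on $\Omega$. Decreasing $\gamma$ absorbs the polynomial factor. ∎

## Appendix C: Proof of Lemma 3.6

We first estimate monomials. For bounded $k$, the product formula for $\lambda$ gives
$$
\|s^k\|_*\le\overline\kappa^{\,k}/\lambda(0),\qquad \|s^{d-k}\|_*\le\underline\kappa^{-k}. \tag{13}
$$

The function $\psi(t)=\log\lambda(e^t)$ is convex, with $\psi'(t)=\sum_{i\le d}e^{2t}/(e^{2t}+\kappa_i^2)$. Fix $r>0$, and put $k_r=\psi'(\log r)$. Then $k_r\in[2\gamma d,(1-2\gamma)d]$ for some $\gamma>0$.

For real $k\in[\gamma d,(1-\gamma)d]$, the supremum $\psi^*(k)=\sup_t(kt-\psi(t))$ is attained at some $t=O(1)$. Hence $\psi^*$ has a bounded Lipschitz constant on this interval. We have $\psi^*(k_r)=k_r\log r-\log\lambda(r)$, and $\|s^k\|_*=e^{\psi^*(k)}$ for integer $k$. It follows that
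$$
\|s^k\|_*=O\big(r^k/\lambda(r)\big)\qquad\text{when } k=k_r+O(1). \tag{14}
$$

For $s_0\in\mathcal Z$, put
$$
r=|s_0|,\qquad \pi_{s_0}=\prod_{s'\in\mathcal Z\setminus\{s_0\}}(s-s')^l .
$$
Take $k=\lfloor k_r\rfloor$ if $r>0$. If $r=0$, take $k=0$ and read $r^k$ as one. Choose $q$ of degree less than $l$ so that $s^k\pi_{s_0}q$ has the prescribed Taylor coefficients at $s_0$. The coefficients of $q$ are at most $\nu^{O(1)}\lambda(r)/r^k$.

The product $s^k\pi_{s_0}q$ has boundedly many terms, and each has $*$-norm at most $\nu^{O(1)}$ by (13) or (14). It vanishes to order $l$ at the other points of $\mathcal Z$. For large $\nu$, its degree is at most $d-l$.

Finally, put $\pi=\prod_{s'\in\mathcal Z}(s-s')^l$ and $k=d-l+1-\deg\pi$. A triangular system with fixed coefficients determines a polynomial $q$ of degree less than $l$ for which $s^k\pi q$ has the prescribed leading coefficients. Its terms have bounded $*$-norm by (13). The sum of all these products is the required polynomial. ∎
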